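\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tg}{\tilde{g}}
\newcommand{\hf}{\hat{f}}
\newcommand{\bw}{\bar{w}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ord}[1]{\langle #1\rangle}

\title{Submodular Minimization with an Imprecise Oracle\\ and a Nearly Linear Number of Exact Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
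\maketitle

\begin{abstract}
In the two-oracle model, an algorithm may consult a free but imprecise \emph{dirty} oracle in order to save calls to an expensive \emph{clean} one. For matroids, this is well understood as long as the greedy algorithm solves the problem. We treat the minimization of an arbitrary submodular function on $n$ elements, the problem behind the min-max theorems of matroid and polymatroid optimization. Given a dirty oracle with additive error at most $\eta$, we find an $\varepsilon$-approximate minimizer with $\tO(n(\eta/\varepsilon)^4)$ clean queries, and hence an exact minimizer of an integer-valued function with $\tO(n\eta^4)$. The bound does not depend on the range of the function, and for polylogarithmic error it is optimal up to polylogarithmic factors. The best published bound for functions of arbitrary range is $O(n^2\log n)$. If the dirty function is submodular, the algorithm runs in polynomial time, and the oracle may overestimate every set except one minimizer by any amount. As a consequence that involves no dirty oracle, bounded submodular functions on arbitrary distributive lattices can be minimized with a nearly linear number of queries.
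\end{abstract}

\section{Introduction}

We consider \emph{submodular function minimization} (SFM) in the \emph{two-oracle} model~\cite{BC23,BDJW24,EHL24}. The task is to minimize a submodular function $f\colon 2^E\to\R$ on $n=|E|$ elements. A \emph{clean} oracle returns $f(S)$ and is expensive. A \emph{dirty} oracle returns an approximation $f_d(S)$ and is free. We want to make few clean queries whenever the approximation is good.

Eberle, Hommelsheim, Lindermayr, Liu, Megow and Schl\"oter~\cite{EHL24} brought this model to matroid optimization. They gave nearly tight bounds for computing a maximum-weight basis, and they proposed rank oracles and matroid intersection as next steps. Their basis algorithms compute one dirty solution and repair it. Their exact algorithm for intersection is restricted to partition matroids, and its bound grows with the number of wrong dirty answers, which can be exponential. This leaves open how much an imprecise oracle is worth beyond the greedy algorithm.

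SFM is the natural general form of this question. It contains the dual problems of matroid intersection, matroid union and polymatroid intersection, separation over matroid polytopes, and minimum cuts in directed hypergraphs~\cite{Sch03}. Dirty oracles for it arise in several ways:
\begin{itemize}
\item $f_d$ is an outdated or simplified version of $f$, such as the entropy function of a smaller model.
\item $f$ is built from rank functions, and $f_d$ is built in the same way from relaxations of the matroids.
\item $f$ is the sum of a large explicit term $f_d$, such as the cut function of a known network, and a small black-box correction.
\end{itemize}

Without a dirty oracle, $O(n^2\log n)$ queries suffice~\cite{EN26,Jia23}. Integer-valued functions with $|f|\le M$ can be minimized with $\tO(nM^2)$ queries~\cite{ALS20}, which is nearly linear only if \emph{all values} are small. Already for rank functions, $M$ is typically of order $n$. We show that a nearly linear bound holds as soon as the \emph{error} is small.

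One cannot obtain this by applying the known algorithms to $f-f_d$, or by learning this difference, because it has no structure of its own. For example, if $f_d(S)=|S|(n-|S|)$, then $f_d+h$ is submodular for every function $h\colon 2^E\to\{0,1\}$. Nor can one try all candidates, as exponentially many sets may be within the error of the dirty minimum.

\subsection{Our results}

Throughout, $\tO$ hides polylogarithmic factors in $n$ and in the relative accuracy ($\eta/\varepsilon$, or $1/\tau$ in Section~\ref{sec:main}). It hides no dependence on the range of $f$. All algorithms are randomized and succeed with high probability.

\begin{enumerate}
\item[1.] \textbf{A two-oracle algorithm for SFM:} Given a submodular dirty function with error at most $\eta$, one can find a set $S$ with $f(S)\le\min f+\varepsilon$ in polynomial time using
\[
\tO\big(n\,(\eta/\varepsilon)^4\big)
\]
clean queries (Theorem~\ref{thm:main}). For integer-valued $f$ and $\eta\geq 1$, this is an exact algorithm with $\tO(n\eta^4)$ clean queries.
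\end{enumerate}

The error is at most $2\max_S|f(S)-f_d(S)|$ and can be much smaller. If $f_d\ge f$, it is at most $f_d(S^*)-f(S^*)$ for any minimizer $S^*$ of $f$. Even for constant error, $\Omega(n)$ clean queries are necessary (Appendix~\ref{app:lb}).

\begin{enumerate}
\item[2.] \textbf{Weaker dirty oracles:} If computation is free, the same query bound holds for a dirty function that is not submodular and has $|f-f_d|\le\eta$. A multiplicative $\alpha$-approximation of a nonnegative $f$ yields a $(1+\varepsilon)$-approximate minimizer with $\tO(n(\alpha/\varepsilon)^4)$ clean queries (Section~\ref{sec:weaker}).
\item[3.] \textbf{Matroids and polymatroids:} We obtain nearly linear bounds for the value of a polymatroid intersection and for approximate separation over any matroid polytope. For matroids, the relevant error is the removal error of~\cite{EHL24} (Section~\ref{sec:matroids}).
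\item[4.] \textbf{Consequences without a dirty oracle:} A submodular function with values in $[0,M]$ on the ideals of any $n$-element poset can be minimized to within $\varepsilon$ using $\tO(n(M/\varepsilon)^4)$ queries. For continuous $L$-Lipschitz submodular functions, this improves the query bound $\tO(n(L/\varepsilon)^6)$ of~\cite{ALS20} to $\tO(n(L/\varepsilon)^5)$ (Section~\ref{sec:lattices}).
\end{enumerate}

The dirty oracle describes a convex body that contains a minimizer and on which the Lov\'asz extension of $f$ varies by $O(\eta)$. We run exponential weights on this body. Subgradients can have huge entries there, and computing one takes $n$ queries. Our main technical contribution is an estimate of an approximate subgradient that takes $\tO(1)$ queries and is small in the norm given by the current distribution, whatever the shape of the body.

\subsection{Further related work}

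\noindent\textbf{Two oracles and predictions.\ } The model has also been used for sorting~\cite{BC23}, metric clustering and spanning trees~\cite{BDJW24}, and priority queues~\cite{BC24}. Warm starts from a predicted solution have been studied for matchings~\cite{DIL21} and discrete convex minimization~\cite{SO22}. Their guarantees depend on the distance between the predicted and an optimal solution. In our setting this distance can be $n$ while the error is constant.

\smallskip\noindent\textbf{Query complexity of SFM.\ } Nearly quadratic bounds are due to Lee, Sidford and Wong~\cite{LSW15}, Jiang~\cite{Jia23}, and Ene and Nguyen~\cite{EN26}. The closest results to ours are the bounds $\tO(nM^3)$ of Chakrabarty, Lee, Sidford and Wong~\cite{CLSW17} and $\tO(nM^2)$ of Axelrod, Liu and Sidford~\cite{ALS20}. They correspond to the case $f_d=0$ and rely on all subgradients having $\ell_1$-norm $O(M)$. Nearly linear bounds are also known for sparse minimizers~\cite{GJS23} and for sums of functions with small supports~\cite{DJL22}.

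\smallskip\noindent\textbf{Techniques we build on.\ } Sampling from a monotone difference of subgradients by binary search (Lemma~\ref{lem:block}) is from~\cite{CLSW17}, and~\cite{ALS20} telescopes such differences over time. Our samplers are a form of the oversampling-and-query access of~\cite{CGL20}, and isolating a coordinate in a random bucket is standard in streaming~\cite{IW05}. Our decomposition by scales follows the tree embeddings for earth mover's distance~\cite{Cha02,IT03}. Lemma~\ref{lem:sort} was suggested by Razborov's bound on submodular complexity measures~\cite{Raz92}, and Lemma~\ref{lem:budget} by Berkowitz's pseudo-complements on a slice~\cite{Ber82}. The analysis of continuous exponential weights is standard~\cite{BE15,Cov91}.

\subsection{Preliminaries}

\paragraph{Submodular functions.}
A function $\varphi\colon2^Z\to\R$ is \emph{submodular} if $\varphi(A)+\varphi(B)\ge\varphi(A\cup B)+\varphi(A\cap B)$ for all $A,B$. The \emph{greedy vector} of an ordering $\sigma$ of $Z$ has entries $g^\sigma_e=\varphi(P+e)-\varphi(P)$, where $P$ is the set of predecessors of $e$. We write $g(A)=\sum_{e\in A}g_e$. If $A$ is an interval of $\sigma$, then two queries determine $g^\sigma(A)$.

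The \emph{Lov\'asz extension} is $\hat\varphi(y)=g^\sigma\cdot y$, where $\sigma$ is any ordering that sorts $y\in\R^Z$ non-increasingly. It is linear on the vectors sorted by a fixed ordering. It equals $\max_\sigma g^\sigma\cdot y$, so it is convex and subadditive~\cite{Lov83,Sch03}. For $y\in[0,1]^Z$ we have $\hat\varphi(y)+\varphi(\emptyset)=\int_0^1\varphi(\{y\ge\theta\})\,d\theta$.

For vectors $v_1,\dots,v_r$, let $\ord{v_1,\dots,v_r}$ be the ordering by decreasing $v_1$, with ties broken by decreasing $v_2$, and so on. The last entry may itself be an ordering. Remaining ties are broken in a fixed way.

\paragraph{Log-concave distributions.}
Log-concavity is preserved by linear maps and by sums of independent variables. A log-concave real random variable $X$ with standard deviation $\varsigma>0$ has density at most $1/\varsigma$, and $\Pr[|X-\Ex X|>t\varsigma]\le e^{1-t}$~\cite[Section~5]{LV07}. Since $e^x\le1+x+x^2e^{|x|}$, there is an absolute constant $C$ such that
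\begin{equation}\label{eq:mgf}
\ln\Ex\, e^{X}\le\Ex X+C\varsigma^2\qquad\text{whenever }\varsigma\le1/2 .
\end{equation}

\paragraph{The error measure.}
Let $f^*=\min_Sf(S)$. The \emph{error} of $f_d$ is
\[
\max_{S\subseteq E}\,\big(f(S)-f_d(S)\big)\;-\max_{S^*:\,f(S^*)=f^*}\big(f(S^*)-f_d(S^*)\big).
\]
It is nonnegative and does not change when a constant is added to $f_d$. We use the dirty oracle only through the following notion.

\begin{definition}
For $D>0$, a \emph{$D$-envelope} of $f$ is a submodular function $U$ such that $f-f^*\le U$ everywhere and $U(S^*)\le D/2$ for some minimizer $S^*$ of $f$.
\end{definition}

\begin{lemma}\label{lem:envelope}
If $f_d$ is submodular with error at most $\eta$, then $U=f_d-\min f_d+\eta$ is a $4\eta$-envelope.
\end{lemma}
\begin{proof}
Some minimizer $S^*$ satisfies $0\le f(S)-f^*\le f_d(S)-f_d(S^*)+\eta\le U(S)$ for all $S$. Taking for $S$ a minimizer of $f_d$ gives $f_d(S^*)\le\min f_d+\eta$, so $U(S^*)\le2\eta$.
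\end{proof}

An envelope is nonnegative. Hence $U(A\cup B)$ and $U(A\cap B)$ are both at most $U(A)+U(B)$.

\subsection{Discussion of the model}

\noindent\textbf{A function instead of a solution.\ } Our algorithm consults the dirty oracle throughout its run. A guarantee like ours that used only a predicted set of nearly optimal value would already settle general SFM. Indeed, suppose that $Q$ queries turn any set within $\eta$ of the optimum into a set within $\eta/2$. Then $O(\log M)$ repetitions minimize any integer-valued function with $|f|\le M$.

\smallskip\noindent\textbf{Known error and certificates.\ } The algorithms of~\cite{EHL24} need no error bound, and their queries certify the output. Our guarantee is weaker in this respect: the algorithm is given a bound $\eta$ and produces no certificate. If the error is unknown, a minimizer is still found within the same number of queries, but the algorithm cannot tell when this has happened (Section~\ref{sec:robust}).

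\subsection{Organization of the paper}

Section~\ref{sec:warmup} develops the sampling tools, which already suffice for bounded functions. Section~\ref{sec:main} applies them at all scales and proves the main theorem. Section~\ref{sec:ext} contains the consequences. The lower bound and the polynomial-time implementation are in the appendix.

\section{Warm-up: sampling from a greedy vector}\label{sec:warmup}

In this section, $\varphi$ is a submodular function on a set $Z$ of at most $n$ elements, and each value of $\varphi$ costs one clean query. We want to estimate a greedy vector without reading it and without preprocessing.

\begin{definition}
A \emph{$W$-sampler} for a vector $v$ is a probability distribution $q$ on its coordinates with $|v_i|\le Wq_i$ for all $i$, such that drawing from $q$ and computing any $q_i$ each take $\tO(1)$ clean queries.
\end{definition}

If $i$ is drawn from $q$, then $(v_i/q_i)\one_i$ has mean $v$, and its coefficient is at most $W$ in absolute value. In particular, $\|v\|_1\le W$. Samplers can be \emph{added}. Suppose that the vectors $v^1,v^2,\dots$ have samplers with known bounds $W_1,W_2,\dots$ on known sets of coordinates, and that each coordinate lies in $\tO(1)$ of these sets. Then the mixture with weights proportional to the $W_t$ is a $(\sum_tW_t)$-sampler for $\sum_tv^t$.

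Whenever we choose proportionally to weights that are all zero, the entries concerned are zero as well, and we choose uniformly among the available elements.

\begin{lemma}[Moving a block]\label{lem:block}
Let $G$ be an ordered set, and let $A\subseteq A'$ be disjoint from $G$. Suppose that, in both $\sigma$ and $\sigma'$, the set of predecessors of each $e\in G$ contains $A\cup G_{<e}$ and is contained in $A'\cup G_{<e}$. Then the restriction of $g^\sigma-g^{\sigma'}$ to $G$ has a $\mu$-sampler, where
\[
\mu=\varphi(A\cup G)+\varphi(A')-\varphi(A)-\varphi(A'\cup G).
\]
\end{lemma}
\begin{proof}
Let $\mu_e$ be the marginal value of $e$ at $A\cup G_{<e}$ minus its marginal value at $A'\cup G_{<e}$. By submodularity, $|g^\sigma_e-g^{\sigma'}_e|\le\mu_e$. The sum of the $\mu_e$ over an interval of $G$ telescopes to four values of $\varphi$, and their total is $\mu$. So binary search draws $e$ with probability $\mu_e/\mu$.
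\end{proof}

For $T\subseteq Z$, let $\lambda(T)=\varphi(T)+\varphi(Z\setminus T)-\varphi(\emptyset)-\varphi(Z)\ge0$. Sorting an ordering by a few sets may move every element. Still, the change of the greedy vector is controlled by the $\lambda$-values of these few sets.

\begin{lemma}[Sorting]\label{lem:sort}
Let $T_1,\dots,T_b\subseteq Z$ with $b=\tO(1)$, and let $\Lambda=\sum_l\lambda(T_l)$. For any ordering $\sigma'$, let $\sigma=\ord{\one_{T_1},\dots,\one_{T_b},\sigma'}$. Then $g^\sigma-g^{\sigma'}$ has a $2\Lambda$-sampler.
\end{lemma}
\begin{proof}
Let $\sigma_l=\ord{\one_{T_1},\dots,\one_{T_l},\sigma'}$. It suffices to give a $2\lambda(T)$-sampler for $g^{\sigma_l}-g^{\sigma_{l-1}}$, where $T=T_l$.

Splitting $Z$ successively by $T_1,\dots,T_{l-1}$ gives a binary tree. Each node $B$ is an interval of both $\sigma_{l-1}$ and $\sigma_l$, with the same set $P$ of predecessors. Put
\[
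\lambda_B=\varphi(P\cup(B\cap T))+\varphi(P\cup(B\setminus T))-\varphi(P)-\varphi(P\cup B)\ge0 .
\]
Let $B'$ and $B''$ be the children of $B$, in this order. For $X\subseteq B$, submodularity gives
\[
\varphi(P\cup X)+\varphi(P\cup B')\ge\varphi(P\cup(X\cap B'))+\varphi(P\cup B'\cup(X\cap B'')).
\]
Adding this for $X=B\cap T$ and $X=B\setminus T$ yields $\lambda_B\ge\lambda_{B'}+\lambda_{B''}$.

Walk down from the root, choosing each child with probability proportional to its $\lambda$-value. By the last inequality, a leaf $B$ is reached with probability at least $\lambda_B/\lambda(T)$. At the leaf, let $G$ be $B\cap T$ or $B\setminus T$ with equal probability. Apply Lemma~\ref{lem:block} with $A=P$ and $A'=P\cup(B\setminus G)$, for which $\mu=\lambda_B$. Each $e$ is then drawn with probability at least $|g^{\sigma_l}_e-g^{\sigma_{l-1}}_e|/(2\lambda(T))$. The exact probability is computed by following the path to $e$.
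\end{proof}

To sample from a greedy vector itself, we must deal with cancellation between positive and negative entries. We pass to a random ordering, in which a large entry is unlikely to be near other large entries. Lemma~\ref{lem:sort} covers the entries that change on the way.

\begin{lemma}[Sampling a greedy vector]\label{lem:greedy}
In the setting of Lemma~\ref{lem:sort}, suppose that every two elements are separated by some $T_l$, so that $\sigma$ does not depend on $\sigma'$. Let
\[
W\ge\Lambda+(\varphi(\emptyset)-\min\varphi)+(\varphi(Z)-\min\varphi)
\]
and $\log(1/\beta)=\tO(1)$. There is a random distribution $q$, which can always be drawn from and evaluated with $\tO(1)$ queries, that is an $\tO(W)$-sampler for $g^\sigma$ with probability at least $1-\beta$.
\end{lemma}
\begin{proof}
First we show that $\|g\|_1\le8W$ for every greedy vector $g$. By Lemma~\ref{lem:sort}, any two greedy vectors are at $\ell_1$-distance at most $4\Lambda$. Let $X=\{e:g_e<0\}$. Comparing with an ordering that starts with $X$ gives $-g(X)\le\varphi(\emptyset)-\min\varphi+4\Lambda$. Hence $\|g\|_1=\varphi(Z)-\varphi(\emptyset)-2g(X)\le8W$.

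Let $N=|Z|$. A \emph{trial} picks a uniformly random ordering $\sigma'$ and defines two distributions. The first, $q'$, is the sampler for $g^\sigma-g^{\sigma'}$ from Lemma~\ref{lem:sort}. To draw from the second, $q''$, choose uniformly a power of two $\ell\le N$. Then choose uniformly one of the $\lceil N/\ell\rceil$ dyadic intervals of $\sigma'$ of length $\ell$, the last of which may be truncated. Repeatedly pass to the half $I$ with larger $|g^{\sigma'}(I)|$, preferring the first half in a tie, until one element remains. The value $q''_e$ is determined by the $O(\log N)$ dyadic intervals containing $e$ and their siblings.

Fix $e$ with $a=|g^\sigma_e|>0$. We claim that, with probability at least $1/2$,
\begin{equation}\label{eq:cover}
\max\{q'_e,q''_e\}\ge\frac{a}{512\,W(1+\log_2N)} .
\end{equation}
Let $\ell$ be the largest power of two with $\ell-1\le aN/(128W)$. Then $aN/(256W)<\ell\le N$. Condition on the order of $Z-e$ in $\sigma'$. Elements before $e$ have the same entries as if $e$ were last, and elements after $e$ have the same entries as if $e$ were first. These are two fixed vectors of $\ell_1$-norm at most $8W$. A given element lies in the $\ell-1$ positions before $e$ with probability at most $(\ell-1)/N$, and likewise after $e$. So the absolute entries of $g^{\sigma'}$ in these positions have expected sum at most $16W(\ell-1)/N\le a/8$. With probability at least $1/2$ the sum is less than $a/4$. Assume this.

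If $|g^{\sigma'}_e|<a/2$, then $q'_e\ge a/(4W)$. Otherwise, the descent from the interval of length $\ell$ containing $e$ ends at $e$, so $q''_e\ge\ell/(2N(1+\log_2N))$. This proves~\eqref{eq:cover}.

Let $q$ be the average of the distributions from $\lceil\log_2(N/\beta)\rceil$ independent trials. With probability at least $1-\beta$, every $e$ satisfies~\eqref{eq:cover} in some trial.
\end{proof}

If $|\varphi|\le M$, the lemma applies to any ordering with $W=O(M\log n)$, by taking the $T_l$ from the binary digits of the positions. Stochastic subgradient descent then recovers the query bound of~\cite{ALS20}. For a general function, the $\lambda$-values are far too large for this direct approach.

\section{Minimizing a submodular function}\label{sec:main}

We are given a $D$-envelope $U$ of $f$ and an accuracy $\tau\in(0,1/4]$. Our goal is a set of expected value $f^*+O(\tau D)$.

\paragraph{Preprocessing.}
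Add two elements $\top$ and $\bot$ on which $f$ and $U$ do not depend. Call a set \emph{proper} if it contains $\top$ but not $\bot$. Let $\cF$ be the family of proper sets $S$ with $U(S)\le D/2$. It contains a minimizer $S^*$ of $f$. Merge elements that no member of $\cF$ separates, and restrict $f$ and $U$ to unions of the resulting classes. This preserves $f^*$ and the envelope property.

From now on, $E$ is the new ground set, $n$ is its size, and $\top,\bot$ are the classes of the two added elements. If $n=2$, the only proper set is a minimizer, so let $n\ge3$. With one clean query we normalize $f(\emptyset)=0$.

Let $\Psi(y)=\hat U(y)+U(\emptyset)\,y_\top$. Like $\hat U$, this function is convex, subadditive, and linear on the vectors sorted by a fixed ordering. If $0=y_\bot\le y_e\le y_\top$ for all $e$, then $\Psi(y)=\int_0^{y_\top}U(\{y\ge\theta\})\,d\theta$. Define
\[
K=\{y\in[0,1]^E: y_\top=1,\ y_\bot=0,\ \Psi(y)\le D\}.
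\]
This is a convex body of dimension $n-2$ that contains $\one_S$ for all $S\in\cF$. Since $0\le f-f^*\le U$,
\begin{equation}\label{eq:flat}
f^*\le\hf(y)\le f^*+D\qquad\text{for all }y\in K .
\end{equation}

For a distribution $\nu$ on $K$, let $d(e,e')$ be the largest number $d$ such that independent $y,y'\sim\nu$ satisfy
\[
\Pr\big[\,|(y_e-y_{e'})-(y'_e-y'_{e'})|\ge d\,\big]\ge1/2 .
\]
Thus $d(e,e')$ measures how much $y_e-y_{e'}$ fluctuates. Put $\delta=\tau/(8n)$. We call $\nu$ \emph{spread} if $d(e,e')\ge\delta$ for all pairs of distinct elements other than $\{\top,\bot\}$. Most of this section is devoted to the following estimate.

\begin{proposition}\label{prop:estimate}
Given a spread distribution $\nu$ on $K$ with mean $x$, one can compute with $\tO(1)$ clean queries a random vector $\tg=\sum_lc_l(\one_{e_l}-\one_{e'_l})$ such that
\begin{enumerate}
\item[(i)] always, $\sum_l|c_l|\,d(e_l,e'_l)\le\tO(D/\tau)$ and $\|\tg\|_1\le(n/\tau)^{O(1)}D$;
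\item[(ii)] for every $u\in K$, we have $\Ex[\tg\cdot(x-u)]\ge\frac12(\hf(x)-f^*)-(\hf(u)-f^*)-5\tau D$.
\end{enumerate}
\end{proposition}

We will sort $E$ by randomly rounded versions of $x$ of increasing resolution. The greedy vector of this ordering is almost a subgradient at $x$ (Section~\ref{sec:ordering}). We then write it as a sum over the resolutions. The part for resolution $m$ has a sampler with bound $\tO(mD)$ (Section~\ref{sec:layers}), and it only involves pairs with $d(e,e')=\tO(1/(\tau m))$. The two factors $m$ cancel (Section~\ref{sec:estimate}).

\subsection{A random ordering}\label{sec:ordering}

Let $k=2\lceil5\log_2n\rceil+20$. Let $s$ be the least nonnegative integer with $2^s\ge4k^2(s+1)/(\tau\delta)$, and put
\[
h=k(s+1),\qquad\rho=\frac1{4kh}.
\]
Then $k$, $h$ and $1/\rho$ are $\tO(1)$, and $2^s\rho\tau\delta\ge1$. Let $m_1\le\dots\le m_h$ list each of $1,2,4,\dots,2^s$ exactly $k$ times, and put $N_j=km_j$.

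Draw independent points $y^1,\dots,y^k\sim\nu$ and define the following points of $K$:
\[
w^a=(1-\tau)x+\tau y^a,\qquad\bw=\frac1k\sum_{a=1}^kw^a,\qquad z^a=(1-\rho)\bw+\rho w^a .
\]
The $z^a$ also have average $\bw$. With independent uniform numbers $\theta_{j,a}\in[0,1)$, define the \emph{keys}
\[
Y_j=\sum_{a=1}^k\lfloor m_jz^a+\theta_{j,a}\one\rfloor\in\{0,\dots,N_j\}^E,\qquad j=1,\dots,h,
\]
where rounding is coordinatewise. Our ordering is $\pi=\ord{Y_1,\dots,Y_h,\bw}$.

We have $Y_j(\top)=N_j$, $Y_j(\bot)=0$ and $\|Y_j-N_j\bw\|_\infty\le k$. The $a$-th summand of $Y_j$ has mean $m_jz^a$ and is sorted by every ordering that sorts $z^a$. Hence, if $F$ is $\Psi$ or the Lov\'asz extension of a submodular function, then for fixed $y^1,\dots,y^k$,
\begin{equation}\label{eq:round}
\Ex\, Y_j=N_j\bw\qquad\text{and}\qquad\Ex\, F(Y_j)\le m_j\sum_aF(z^a).
\end{equation}

\begin{lemma}\label{lem:bias}
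The nonnegative random variable $\hf(x)-g^\pi\cdot x$ has expectation at most $4\tau D$.
\end{lemma}
\begin{proof}
First fix $y^1,\dots,y^k$, and let $H=\frac1k\sum_a\hf(w^a)\ge\hf(\bw)$. For $0\le j\le h$, let $F_j(v)=g^\sigma\cdot v$ with $\sigma=\ord{Y_1,\dots,Y_j,v}$. This is a sum of Lov\'asz extensions, one for each class $A$ of elements with equal $Y_1,\dots,Y_j$. The summand for $A$ extends $S\mapsto f(P\cup(S\cap A))$, where $P$ is the union of the earlier classes. Thus $F_j$ is itself the Lov\'asz extension of a submodular function, and its value does not depend on how final ties are broken. Moreover, $F_j\le F_0=\hf$ and $F_h(\bw)=g^\pi\cdot\bw$.

Condition on $Y_1,\dots,Y_{j-1}$ and put $V=Y_j+(N_j\bw-Y_j)/(2k)$. Since $Y_j$ is integral and $\|V-Y_j\|_\infty\le1/2$, the ordering $\ord{Y_j,\bw}$ sorts both $Y_j$ and $V$. So the greedy vector of $\ord{Y_1,\dots,Y_j,\bw}$ attains each of $F_j(\bw)$, $F_{j-1}(Y_j)$ and $F_{j-1}(V)$. As $N_j\bw=2kV-(2k-1)Y_j$, we get
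\[
N_jF_j(\bw)=2k\,F_{j-1}(V)-(2k-1)F_{j-1}(Y_j).
\]
We have $\Ex V=N_j\bw$, so Jensen's inequality gives $\Ex F_{j-1}(V)\ge N_jF_{j-1}(\bw)$. By~\eqref{eq:round} and convexity, $\Ex F_{j-1}(Y_j)\le N_j((1-\rho)F_{j-1}(\bw)+\rho H)$. Together,
\[
\Ex[H-F_j(\bw)]\le(1+2k\rho)\,(H-F_{j-1}(\bw)).
\]
Since $(1+2k\rho)^h\le2$, it follows that $\Ex[g^\pi\cdot\bw]\ge2\hf(\bw)-H$.

Now average over the $y^a$. Jensen's inequality gives $\Ex\hf(\bw)\ge\hf(x)$, and~\eqref{eq:flat} gives $H\le\hf(x)+\tau D$. Thus $\Ex[g^\pi\cdot\bw]\ge\hf(x)-\tau D$. On the other hand, $g^\pi\cdot y^a\le\hf(y^a)\le\hf(x)+D$, so
\[
g^\pi\cdot\bw\le(1-\tau)\,g^\pi\cdot x+\tau(\hf(x)+D).
\]
Hence $(1-\tau)\,\Ex[\hf(x)-g^\pi\cdot x]\le2\tau D$.
\end{proof}

A \emph{$j$-cell} is a class of elements with equal $Y_1,\dots,Y_j$. The only $0$-cell is $E$.

\begin{lemma}\label{lem:cells}
With probability at least $9/10$, all $h$-cells are singletons and, for $1\le j\le h$, any two elements $e,e'$ of the same $(j-1)$-cell satisfy $d(e,e')\le2/(\rho\tau m_j)$.
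\end{lemma}
\begin{proof}
The pair $\{\top,\bot\}$ has $d=0$ and is separated by $Y_1$. Fix any other pair $\{e,e'\}$, and let $\Delta=\max_a|z^a_e-z^a_{e'}|\le1$. Since $z^a-z^{a'}=\rho\tau(y^a-y^{a'})$, considering $k/2$ disjoint pairs $a,a'$ shows that $\Delta\ge\rho\tau\,d(e,e')/2$, except with probability $2^{-k/2}$. Assume this. Let $m\ge1$ be the least power of two with $m\Delta\ge1/4$. As $\nu$ is spread, $m\le2^s$.

We claim that each key with $m_j=m$ separates $e$ and $e'$ with probability at least $1/4$. Consider the summand of $Y_j(e)-Y_j(e')$ for an index $a$ attaining $\Delta$. If $m\Delta\le3/4$, it takes two distinct values, each with probability at least $1/4$, independently of the other summands. Otherwise $m=1$ and $\Delta>3/4$. The numbers $z^a_e-z^a_{e'}$ are within $2\rho\tau$ of each other, so they all have the same sign. Then the summands cannot cancel, and the chosen one is nonzero with probability $\Delta$. This proves the claim.

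So, except with probability $(3/4)^k$, some key with $m_j=m$ separates the pair. If now $e$ and $e'$ share a $(j-1)$-cell, then $m_j\le m$. By the choice of $m$ we get $\Delta\le1/m_j$, and hence $d(e,e')\le2/(\rho\tau m_j)$. The total failure probability is at most $n^2(2^{-k/2}+(3/4)^k)\le1/10$.
\end{proof}

\subsection{Layers and their budgets}\label{sec:layers}

There can be far more than $m_j$ cells of level $j$, and we do not know which of them carry large entries. We therefore group them into $\tO(m_j)$ layers, on which the tools of Section~\ref{sec:warmup} are effective.

Let $L_j=Y_1+\dots+Y_j$, with $L_0=0$. Put $\pi_j=\ord{L_j,\pi}$, and let $g_j$ be its greedy vector. Then $\pi_0=\pi_1=\pi$, and each $j$-cell is an interval of $\pi_j$.

For $j\ge1$, a \emph{$j$-layer} is a class of elements with equal $L_j$. For $j\ge2$, a \emph{$j$-block} is a class of elements with equal $L_{j-1}$ and equal $Y_j$. A cell, layer or block is \emph{inner} if it contains neither $\top$ nor $\bot$. Every key is largest at $\top$ and smallest at $\bot$. So the $j$-layer and the $j$-block of $\top$ both equal its $j$-cell, and likewise for $\bot$.

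A \emph{digit set} of $Y_i$ is the set of elements at which a given binary digit of $Y_i$ equals one. Let $\mathcal T_j$ list the digit sets of $Y_1,\dots,Y_j$ in this order, most significant digits first. It has length $\tO(1)$, and sorting by it is the same as sorting by $Y_1,\dots,Y_j$.

We now define \emph{budgets}, which can be computed without clean queries. An inner $j$-layer $Z$, with predecessor set $P$ in $\pi_j$, has budget
\[
W_Z=U(P)+U(P\cup Z)+\sum_{T\in\mathcal T_j}\Big(U(P\cup(Z\cap T))+U(P\cup(Z\setminus T))\Big).
\]
An inner $j$-block $G$ is an interval of both $\sigma_j=\ord{L_{j-1},Y_j,\pi}$ and $\sigma'_j=\ord{L_j,Y_j,\pi}$. If $P$ and $P'$ are its predecessor sets in these orderings, its budget is
\[
W_G=U(P)+U(P\cup G)+U(P')+U(P'\cup G).
\]
Let $W_j$ be the total budget of the inner $(j-1)$-layers, $j$-layers and $j$-blocks. For $j=1$, only the $1$-layers are counted.

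\begin{lemma}\label{lem:budget}
There is a number $\kappa=\tO(1)$, depending only on $n$ and $\tau$, with $\Ex\, W_j\le\kappa\,m_jD$ for all $j$.
\end{lemma}
\begin{proof}
Let $\Sigma=\sum_{i\le j}\Psi(Y_i)$. By~\eqref{eq:round}, $\Ex\,\Sigma\le hN_jD$. By subadditivity, each of $\Psi(L_{j-1})$, $\Psi(Y_j)$ and $\Psi(L_j)$ is at most $\Sigma$. We show that $W_j\le\tO(\Sigma)$.

\emph{Layers.} We treat the $j$-layers; the $(j-1)$-layers are handled in the same way. Since $\Psi(L_j)=\sum_{c=1}^{L_j(\top)}U(\{L_j\ge c\})$, the terms $U(P)+U(P\cup Z)$ of the inner layers sum to at most $2\Psi(L_j)$.

Let $T$ be a digit set of $Y_i$ with $i\le j$. Both $Y_i+\one_T$ and $Y_i-\one_T$ are non-decreasing functions of the integer $Y_i$. So they are sorted by a common ordering, and $\Psi(Y_i+\one_T)+\Psi(Y_i-\one_T)=2\Psi(Y_i)$. Subadditivity now gives
\[
\Psi(L_j+\one_T)+\Psi(L_j-\one_T)\le2\Sigma .
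\]
Evaluating the two terms with the orderings $\ord{L_j,\one_T}$ and $\ord{L_j,-\one_T}$ shows that the left side equals
\[
2\Psi(L_j)+\sum_Z\Big(U(P\cup(Z\cap T))+U(P\cup(Z\setminus T))-U(P)-U(P\cup Z)\Big).
\]
The sum is over all $j$-layers, and its summands are nonnegative. Dropping the two outer layers, we see that the terms for $T$ in all budgets $W_Z$ sum to at most $2\Sigma$. Hence $\sum_ZW_Z\le2(|\mathcal T_j|+1)\Sigma$.

\emph{Blocks.} Let $j\ge2$. Each $V\in\{L_{j-1},Y_j,L_j\}$ satisfies $\|V-V(\top)\bw\|_\infty\le kh$ and $N_j/2\le V(\top)\le hN_j$. On a set where one of these three vectors is constant, $\bw$ therefore varies by at most $4kh/N_j$, and the other two vectors vary by at most $6kh^2$. Any two of the three values determine a block. So at most $6kh^2+1$ blocks share a value of $V$.

Consider an inner block $G$, and write $V_G$ for the value of $V$ on it. Each of the four sets in $W_G$ is proper and has the form
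\[
\{V>V_G\}\cup\big(\{V\ge V_G\}\cap\{Y_j\ge c\}\big),
\]
where $V\in\{L_{j-1},L_j\}$, and $c$ is the value of $Y_j$ on $G$ or that value plus one. Each of the three sets in this formula is proper or equals $\emptyset$ or $E$. Those equal to $\emptyset$ or $E$ can be eliminated from the formula. So the $U$-value of the result is at most the sum of the $U$-values of the proper ones. Each term $U(\{V\ge c\})$ of $\Psi(L_{j-1})$, $\Psi(Y_j)$ or $\Psi(L_j)$ is charged only by blocks with $V_G\in\{c-1,c\}$. Hence $\sum_GW_G=O(kh^2\,\Sigma)$.
\end{proof}

\begin{lemma}\label{lem:samplers}
Fix the keys, an index $j\ge1$, and $\beta$ with $\log(1/\beta)=\tO(1)$.
\begin{enumerate}
\item[(a)] The vector $g_{j-1}-g_j$ has a $2W_j$-sampler.
\item[(b)] There is a random distribution that, with probability at least $1-\beta$, is an $\tO(W_j)$-sampler for the vector $(g_j(A))_A$ indexed by the inner $j$-cells.
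\end{enumerate}
\end{lemma}
\begin{proof}
For an inner layer $Z$ with predecessor set $P$, consider $\varphi(S)=f(P\cup S)$ on $Z$. Since $0\le f-f^*\le U$, the budget $W_Z$ is at least the quantity $\Lambda+(\varphi(\emptyset)-\min\varphi)+(\varphi(Z)-\min\varphi)$ for the digit sets restricted to $Z$.

(a) For $j=1$ the vector is zero. For $j\ge2$, we pass from $\pi_{j-1}$ to $\pi_j$ in three steps and add the samplers.

The orderings $\pi_{j-1}$ and $\sigma_j$ differ only inside inner $(j-1)$-layers. In such a layer $Z$, sorting $\sigma_j$ by $\mathcal T_{j-1}$ gives $\ord{Y_1,\dots,Y_{j-1},Y_j,\pi}=\pi$. So Lemma~\ref{lem:sort} provides a $2W_Z$-sampler for the difference on $Z$.

The orderings $\sigma_j$ and $\sigma'_j$ permute the inner $j$-blocks and agree inside each block. For an inner block $G$, apply Lemma~\ref{lem:block} with $A=P\cap P'$ and $A'=P\cup P'$. Here
\[
\mu\le U\big((P\cup G)\cap(P'\cup G)\big)+U(P\cup P')\le W_G .
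\]

The orderings $\sigma'_j$ and $\pi_j$ differ only inside inner $j$-layers. In such a layer $Z$, sorting $\sigma'_j$ by $\mathcal T_j$ gives $\pi$. Lemma~\ref{lem:sort} again provides a $2W_Z$-sampler.

(b) In each inner $j$-layer, regard the $j$-cells as single elements. The sets in $\mathcal T_j$ are unions of cells, separate any two cells, and order them as $\pi_j$ does. Apply Lemma~\ref{lem:greedy} with $W=W_Z$ and failure probability $\beta/n$, and add the samplers of all layers.
\end{proof}

\subsection{The subgradient estimate}\label{sec:estimate}

\begin{proof}[Proof of Proposition~\ref{prop:estimate}]
Draw the keys. Call them \emph{good} if the conclusion of Lemma~\ref{lem:cells} holds and $W_j\le10h\kappa\,m_jD$ for all $j$. This can be checked without clean queries. By Lemmas~\ref{lem:cells} and~\ref{lem:budget} and Markov's inequality, it has probability at least $1/2$. If the keys are not good, return $\tg=0$.

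Suppose that they are good. Represent each cell by $\bot$ if it contains $\bot$, otherwise by $\top$ if it contains $\top$, and otherwise by any one of its elements. Let $Q_j$ be the linear map that sends $\one_e$ to $\one_r$, where $r$ represents the $j$-cell of $e$. Then $Q_h$ is the identity $I$. Telescoping the vectors $(I-Q_j)g_j$ gives
\begin{equation}\label{eq:telescope}
g^\pi=Q_0g_0+\sum_{j=1}^h\Big((I-Q_{j-1})(g_{j-1}-g_j)+(Q_j-Q_{j-1})g_j\Big).
\end{equation}
The first term in the parentheses is a sum over elements $e$, with coefficients $(g_{j-1}-g_j)_e$. The second is a sum over $j$-cells $A$, with coefficients $g_j(A)$. In both sums, each coefficient multiplies a known vector $\one_e-\one_{e'}$ with $e$ and $e'$ in a common $(j-1)$-cell.

The vector $Q_0g_0$ and the summands for the cells of $\top$ and $\bot$ are supported on $\{\top,\bot\}$. Drop them, and call the remaining sum $g^\circ$. Since $x$ and $u$ agree on these two coordinates, $g^\circ\cdot(x-u)=g^\pi\cdot(x-u)$.

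For each of the $2h$ sums that is not zero by definition, draw one index from the distribution of Lemma~\ref{lem:samplers}. Compute its coefficient with at most four queries, and divide it by the probability of the index. If the result exceeds the bound $\tO(W_j)$ of that lemma in absolute value, truncate it. Let $\tg$ be the sum of the selected vectors with these coefficients. This takes $\tO(1)$ clean queries.

At level $j$, the coefficients are $\tO(m_jD)$ and $d(e,e')\le2/(\rho\tau m_j)$. This proves~(i), with $\|\tg\|_1\le RD$ for some $R=\tO(2^s)$.

With probability at least $1-h\beta$, all distributions from Lemma~\ref{lem:samplers}(b) are samplers. In that case nothing is truncated and $\tg$ has conditional mean $g^\circ$. In particular, $\|g^\circ\|_1\le RD$. Given good keys, the mean of $\tg\cdot(x-u)$ is therefore within $2h\beta RD$ of $g^\pi\cdot(x-u)$. As $R$ depends only logarithmically on $1/\beta$, this is at most $\tau D$ if $\beta$ is a sufficiently large constant power of $\tau/n$. Finally, $g^\pi\cdot u\le\hf(u)$ implies
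\[
g^\pi\cdot(x-u)\ge(\hf(x)-f^*)-(\hf(u)-f^*)-(\hf(x)-g^\pi\cdot x).
\]
All three expressions in parentheses are nonnegative. Multiply by the indicator that the keys are good, take expectations, and apply Lemma~\ref{lem:bias}. This gives~(ii).
\end{proof}

\subsection{The algorithm}

Algorithm~\ref{alg:main} feeds these estimates to exponential weights on $K$. In Line~3, a small multiple of a uniform point is added in order to make the distribution spread. Clean queries occur only in Line~4.

\begin{algorithm}[tb]
\caption{Minimize a submodular function given an envelope}\label{alg:main}
\DontPrintSemicolon
\KwIn{clean oracle $f$, a $D$-envelope $U$, accuracy $\tau$, step size $\gamma$, number of rounds $t_{\max}$}
$p_1\gets$ the uniform distribution on $K$\;
\For{$t=1$ \KwTo $t_{\max}$}{
 $\nu_t\gets$ the law of $(1-\tau)y+\tau y^\circ$ for independent $y\sim p_t$, $y^\circ\sim p_1$; \ $x_t\gets$ its mean\;
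 $\tg_t\gets$ the estimate of Proposition~\ref{prop:estimate} for $\nu_t$\;
 $p_{t+1}(y)\propto p_t(y)\exp(-\gamma\,\tg_t\cdot y)$\;
}
\KwRet{$\{x_t\ge\theta\}$ for uniformly random $t\in\{1,\dots,t_{\max}\}$ and $\theta\in(0,1)$}\;
\end{algorithm}

\begin{lemma}\label{lem:spread}
Every $\nu_t$ is spread. There is a number $\Gamma=\tO(D/\tau)$ with $\Gamma\geq D$ such that, for every outcome of $\tg_t$, the standard deviation of $\tg_t\cdot y$ for $y\sim p_t$ is at most $\Gamma$.
\end{lemma}
\begin{proof}
Fix a pair $\{e,e'\}\ne\{\top,\bot\}$ of distinct elements. Some set in $\cF$ separates them; say it contains $e$ but not $e'$. If all sets in $\cF$ did so, then $e=\top$ and $e'=\bot$ by the preprocessing. Hence $y_e-y_{e'}$ takes two distinct integer values on $K$, and its range has length at least one. The body $K$ contains the two cones from the extreme points in this direction over any perpendicular section. It follows that the density of $y_e-y_{e'}$ under $p_1$ is at most $n$.

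Let $\varsigma$ be the standard deviation of $y_e-y_{e'}$ under $p_t$. Let $X=(y_e-y_{e'})-(y'_e-y'_{e'})$ for independent $y,y'\sim\nu_t$. By the previous paragraph, $X$ has density at most $n/\tau$. It is also log-concave, with standard deviation at least $\sqrt2(1-\tau)\varsigma\ge\varsigma$, so its density is at most $1/\varsigma$. Thus
\begin{equation}\label{eq:anti}
\Pr\big[\,|X|<\max\{\delta,\varsigma/8\}\,\big]\le1/4 ,
\end{equation}
and $d(e,e')\ge\max\{\delta,\varsigma/8\}$. The difference $y_\top-y_\bot$ is constant. The second claim now follows from Proposition~\ref{prop:estimate}(i) and the triangle inequality for standard deviations.
\end{proof}

\begin{lemma}\label{lem:regret}
With $\gamma=\tau D/\Gamma^2$ and $t_{\max}=\lceil n\ln(1/\tau)\,\Gamma^2/(\tau D)^2\rceil$, Algorithm~\ref{alg:main} makes $\tO(n/\tau^4)$ clean queries and returns a set $S$ with $\Ex f(S)\le f^*+O(\tau D)$.
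\end{lemma}
\begin{proof}
The query bound holds because $t_{\max}=\tO(n/\tau^4)$. Let $\xi_t$ be the mean of $p_t$, and let
\[
\Phi=\Ex_{y\sim p_1}\exp\Big(-\gamma\sum_t\tg_t\cdot y\Big)=\prod_t\Ex_{y\sim p_t}\exp(-\gamma\,\tg_t\cdot y).
\]
Each $p_t$ is log-concave and $\gamma\Gamma\le1/2$. So~\eqref{eq:mgf} gives $\ln\Phi\le-\gamma\sum_t\tg_t\cdot\xi_t+C\gamma^2\Gamma^2t_{\max}$.

The set $(1-\tau)\one_{S^*}+\tau K\subseteq K$ has $p_1$-measure at least $\tau^n$ and centroid $\xi^*=(1-\tau)\one_{S^*}+\tau\xi_1$. By Jensen's inequality on this set, $\ln\Phi\ge-n\ln(1/\tau)-\gamma\sum_t\tg_t\cdot\xi^*$. Combining the two bounds,
\[
\frac1{t_{\max}}\sum_t\tg_t\cdot(\xi_t-\xi^*)\le(1+C)\,\tau D .
\]
Put $u=(1-\tau)\xi^*+\tau\xi_1\in K$. This point is not random, and $x_t-u=(1-\tau)(\xi_t-\xi^*)$. By convexity and~\eqref{eq:flat}, $\hf(u)-f^*\le2\tau D$. Applying Proposition~\ref{prop:estimate}(ii) in each round, conditionally on the past, yields
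\[
\frac1{t_{\max}}\sum_t\Ex[\hf(x_t)-f^*]\le2(8+C)\,\tau D .
\]
The left side equals $\Ex f(S)-f^*$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $f$ and $f_d$ be submodular functions on $n$ elements, and let $0<\varepsilon\le\eta$. There is an algorithm that, given $\eta$ and $\varepsilon$, makes $\tO(n(\eta/\varepsilon)^4)$ queries to $f$. If the error of $f_d$ is at most $\eta$, then with high probability it returns a set $S$ with $f(S)\le f^*+\varepsilon$. The number of arithmetic operations and dirty queries is polynomial in $n$, $\eta/\varepsilon$ and $\log(2+\max|f_d|/\eta)$.
\end{theorem}
\begin{proof}
Use the envelope of Lemma~\ref{lem:envelope}, with $D=4\eta$. Choose $\tau=\Theta(\varepsilon/\eta)$ so that Lemma~\ref{lem:regret} gives $\Ex f(S)\le f^*+\varepsilon/2$. By Markov's inequality, one run succeeds with probability at least $1/2$. Make $O(\log n)$ independent runs and return the set with the smallest clean value. The number of queries made by each sampler does not depend on the budgets being correct, so the query bound holds whatever the error. The running time is established in Appendix~\ref{app:time}.
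\end{proof}

\section{Extensions and future work}\label{sec:ext}

\subsection{Weaker dirty oracles}\label{sec:weaker}

\begin{corollary}
Let $f$ be submodular.
\begin{enumerate}
\item[(a)] Let $f_d$ be an arbitrary set function with $|f-f_d|\le\eta$, and let $0<\varepsilon\le\eta$. With unrestricted computation, $\tO(n(\eta/\varepsilon)^4)$ clean queries suffice to find a set of value at most $f^*+\varepsilon$.
\item[(b)] Let $f_d$ be submodular with $0\le f\le f_d\le\alpha f$, and let $0<\varepsilon\le1\le\alpha$. Then $\tO(n(\alpha/\varepsilon)^4)$ clean queries suffice to find a set of value at most $(1+\varepsilon)f^*$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Solve a linear program with $2^n$ variables to find a submodular $f'$ with $|f'-f_d|\le\eta$. It is feasible because $f$ is a solution. The error of $f'$ is at most $4\eta$.

(b) Let $v_0=\min f_d$. If $v_0=0$, a dirty minimizer is optimal. Otherwise $v_0/\alpha\le f^*\le v_0$. For each $v\in\{v_0,v_0/2,v_0/4,\dots\}$ with $v\ge v_0/\alpha$, run Algorithm~\ref{alg:main} $O(\log n)$ times with $U=f_d$, $D=2\alpha v$ and $\tau=\Theta(\varepsilon/\alpha)$. Return the best set found. One of these values satisfies $f^*\le v\le2f^*$. For it, $U$ is a $D$-envelope and $\tau D=O(\varepsilon f^*)$.
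\end{proof}

\subsection{Matroids and polymatroids}\label{sec:matroids}

Let $r$ and $r_d$ be the rank functions of a clean and a dirty matroid. The unweighted removal error $\eta_R$ of~\cite{EHL24} is the maximum of $|B|-r(B)$ over all dirty bases $B$. It satisfies
\[
\eta_R=\max_{S\subseteq E}\,\big(r_d(S)-r(S)\big).
\]
To see this, let $I$ be a maximal dirty-independent subset of $S$, and extend it to a dirty basis $B$. Then $r_d(S)-r(S)\le|I|-r(I)\le|B|-r(B)$, with equality for $S=B$.

Suppose, as in the intersection algorithm of~\cite{EHL24}, that every clean independent set is also dirty independent. Then $r\le r_d\le r+\eta_R$, and the following applies with $\eta=\max\{1,\eta_R\}$.

\begin{corollary}
Let $r,r^1,r^2$ be rank functions of matroids or of integer polymatroids. Suppose that each has a submodular dirty version that exceeds it by an amount in $[0,\eta]$ on every set, where $\eta\ge1$.
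\begin{enumerate}
\item[(a)] For $w\in\R^E$ and $0<\varepsilon\le1$, a constraint $w(S)\le r(S)$ whose violation is maximum up to $\varepsilon$ can be found with $\tO(n(\eta/\varepsilon)^4)$ clean rank queries.
\item[(b)] The maximum of $w(E)$ over the intersection of the polymatroids of $r^1$ and $r^2$ can be found with $\tO(n\eta^4)$ clean rank queries.
\end{enumerate}
\end{corollary}
\begin{proof}
For~(a), minimize $r(S)-w(S)$; the error is at most $\eta$. The maximum in~(b) equals $\min_S(r^1(S)+r^2(E\setminus S))$ by the polymatroid intersection theorem~\cite{Sch03}. Here the error is at most $2\eta$, and we take $\varepsilon=1/2$.
\end{proof}

If both functions in~(b) are matroid rank functions, a better dependence on $\eta$ follows from the warm start of~\cite{EHL24} and the augmentations of~\cite{CLS19}. The new cases are polymatroids of arbitrary rank and fractional vectors $w$.

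\subsection{Distributive lattices}\label{sec:lattices}

A dirty oracle can also encode constraints. Every finite distributive lattice is the lattice of ideals of a poset. The standard extension of a function on ideals to all subsets can multiply its range by $n$, which ruins the bounds of~\cite{ALS20,CLSW17}. However, the large part of this extension is known in advance.

\begin{corollary}
Let $f$ be a submodular function with values in $[0,M]$ on the ideals of a given poset with $n$ elements, and let $0<\varepsilon\le M$. An $\varepsilon$-approximate minimizer can be found with $\tO(n(M/\varepsilon)^4)$ queries, in time polynomial in $n$ and $M/\varepsilon$.
\end{corollary}
\begin{proof}
Let $\bar S$ be the smallest ideal containing $S$. The function $\psi(I)=f(I)+M|I|$ is non-decreasing and submodular on ideals. Since $\overline{A\cup B}=\bar A\cup\bar B$ and $\overline{A\cap B}\subseteq\bar A\cap\bar B$, the function
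\[
F(S)=\psi(\bar S)-M|S|=f(\bar S)+M|\bar S\setminus S|
\]
is submodular. It has the same minimum as $f$, and $f(\bar S)\le F(S)$. The case $f=0$ shows that $F_d(S)=M|\bar S\setminus S|$ is submodular too. Its error is at most $M$, so Theorem~\ref{thm:main} applies.
\end{proof}

For example, let $f\colon[0,1]^n\to\R$ be submodular and $L$-Lipschitz in the $\ell_\infty$-norm, so that its values lie in an interval of length $L$. A grid of spacing $\Theta(\varepsilon/L)$ is the lattice of ideals of $n$ chains with $O(nL/\varepsilon)$ elements in total. Hence $\tO(n(L/\varepsilon)^5)$ queries give an $\varepsilon$-approximate minimizer.

\subsection{Unknown error and robustness}\label{sec:robust}

\begin{corollary}
Let $f$ be integer-valued, and let $f_d$ be submodular with unknown error $\eta$. There is an algorithm that maintains a set and has the following properties with high probability. After $\tO(n(1+\eta)^4)$ clean queries the set is a minimizer. After $O(n^2\log n)$ clean queries the algorithm has stopped with a minimizer.
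\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $\varepsilon=1/2$ and the error bounds $1,2,4,\dots$ in turn, keeping the best set found. Alternate these queries with those of the algorithm of~\cite{EN26}. When that algorithm finishes, keep the better set and stop.
\end{proof}

We leave two questions open. The first is whether a minimizer can also be certified with $\tO(n)\cdot\mathrm{poly}(\eta)$ clean queries, without trusting the dirty oracle. The second concerns the exponent~$4$. For $f_d=0$, the exponent $2$ is known~\cite{ALS20}. We lose the extra factor because the perturbation in Section~\ref{sec:ordering} is scaled by $\tau$ to keep the bias small. A polylogarithmic dependence on $\eta/\varepsilon$ would give a nearly linear query bound for SFM with polynomially bounded integer values, with no dirty oracle at all.

\appendix
\section*{Appendix}

\section{Lower bound}\label{app:lb}

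The following uses a standard family of functions, as in~\cite{CLSW17}. We include it to show that the dependence on $n$ in Theorem~\ref{thm:main} is nearly optimal.

\begin{lemma}
Any algorithm that finds a minimizer with probability at least $1/2$ needs $\Omega(n)$ clean queries, even for integer-valued functions and error at most $2$.
\end{lemma}
\begin{proof}
For $X\subseteq E$, let $f_X(S)=\min\{1,|S\setminus X|\}+\min\{1,|X\setminus S|\}$. Both summands are submodular, the values lie in $\{0,1,2\}$, and $X$ is the only minimizer. The dirty function $f_d=0$ has error at most $2$. A deterministic algorithm with $q$ clean queries has at most $3^q$ possible outputs. For a uniformly random $X$, it therefore succeeds with probability at most $3^q/2^n$. Averaging gives the same bound for randomized algorithms.
\end{proof}

\section{Proof omitted from Section~\ref{sec:main}}\label{app:time}

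We prove the running time stated in Theorem~\ref{thm:main}, in the real-arithmetic model.

\paragraph{The body $K$.}
Whether some set in $\cF$ contains $e$ but not $e'$ is decided by minimizing the submodular function $U$ over the proper sets with this property. So the preprocessing takes $O(n^2)$ minimizations of the dirty function. Membership in $K$ is tested with $O(n)$ dirty queries.

Compute a set $S_0\in\cF$ and the number $\bar U=D+U(\emptyset)+\sum_eU(\{e\})$, which bounds $U$ from above. Let $\zeta=D/(2\bar U)$. By convexity, $K$ contains $(1-\zeta)\one_{S_0}+\zeta y$ for every $y\in[0,1]^E$ with $y_\top=1$ and $y_\bot=0$. This is a known cube of side $\zeta$.

By Proposition~\ref{prop:estimate}(i), each $p_t$ has density proportional to $e^{-c\cdot y}$ on $K$, for a known vector $c$ with $\|c\|_1\le(n/\tau)^{O(1)}$. Such a distribution can be sampled within total variation distance $\beta'$ in time polynomial in $n/\tau$, $\log(1/\zeta)$ and $1/\beta'$~\cite{LV06,LV07}. We will draw polynomially many samples. For an inverse-polynomial $\beta'$, they can be coupled with exact samples so that all of them agree with probability at least $0.99$. This changes the success probability of one run by at most $0.01$, so we may assume exact samples.

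\paragraph{Means and distances.}
In Line~3, replace $\nu_t$ by the uniform distribution $\nu'_t$ on $(n/\tau)^{O(1)}$ independent samples from $\nu_t$. Its mean $x'_t$ and its function $d$ can be computed exactly. All steps in the proof of Proposition~\ref{prop:estimate} then take polynomial time. If $\nu'_t$ is not spread, set $\tg_t=0$. In the last line of the algorithm, use $x'_t$ in place of $x_t$.

Let $R\ge1$ be such that $\|\tg_t\|_1\le RD$ always, and put $\beta=\tau/R$. By the bounded differences inequality, polynomially many samples ensure both of the following with probability at least $1-\beta$:
\begin{itemize}
\item $\|x'_t-x_t\|_\infty\le\beta$;
\item for every pair, the event in~\eqref{eq:anti} has probability at most $1/2$ under $\nu'_t$.
\end{itemize}
In this case $\nu'_t$ is spread, the bound $\Gamma$ of Lemma~\ref{lem:spread} holds, and $|\tg_t\cdot(x'_t-x_t)|\le\tau D$. In the remaining case we use the bounds
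\[
\ln\Ex_{y\sim p_t}e^{-\gamma\tg_t\cdot(y-\xi_t)}\le\gamma RD,\qquad|\tg_t\cdot(x'_t-x_t)|\le RD,\qquad\hf(x'_t)-f^*\le D ,
\]
which always hold. This case has probability at most $\beta$. So, in expectation, the last two displayed inequalities in the proof of Lemma~\ref{lem:regret} each change by $O(\tau D)$. The conclusion of that lemma and the number of clean queries are unaffected. \qed

\end{document}
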